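\documentclass[final]{siamart190516}
\usepackage{amssymb,mathtools,algpseudocode}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\fl}{\mathit{fl}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\mhat}{\widehat m}
\newcommand{\xhat}{\widehat x}

\title{The Precision Needed to Compute a Sparse Approximate Inverse, with Application to Mixed Precision Iterative Refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse approximate inverses computed in a low precision $u_f$ can be used as preconditioners in GMRES-based iterative refinement. The existing guarantee that their construction reaches a tolerance $\varepsilon$, due to Carson and Khan, requires $\varepsilon$ to exceed $n^3u_f$ times a condition number of the $n\times n$ matrix.

We replace this requirement by one that is sharp for each matrix, up to a factor in $u_f$ that depends on the sparsity but not on the dimension or the conditioning. Let $A$ be nonsingular with at most $q$ nonzeros per row and column, let $qu_f\ll\eta\le1$, and exclude overflow and underflow. A new construction, run in precision $u_f$ with unrestricted fill-in, reaches the tolerance $(1+2\eta)\,\omega(C(q/\eta)^{3/2}u_f)$. Here $C$ is an absolute constant and $\omega(\lambda)$ is the optimal value of a Tikhonov regularized problem. No method that sees only $A$ rounded to precision $u_f$ can guarantee less than $\omega(u_f/2)$. We also give a priori fill-in bounds for the construction. For the refinement stage with a suitable inner tolerance, we prove convergence in terms of Skeel's condition number. This holds for $\varepsilon<n^{-1/2}$ under left preconditioning, a range that cannot be enlarged, and for every $\varepsilon$ if GMRES minimizes the row-scaled unpreconditioned residual.
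\end{abstract}

\section{Introduction}
Let $Ax=b$ be a linear system whose coefficient matrix $A\in\mathbb R^{n\times n}$ is sparse and nonsingular. Low precision arithmetic is much cheaper than double precision on current hardware. A preconditioner is inexact by design, so its construction is a natural place to use few digits. The question is how few are enough.

GMRES-based iterative refinement (GMRES-IR) is a standard way of obtaining an accurate solution from such a preconditioner. Carson and Higham \cite{ch17,ch18} analyzed it with LU factors computed in precision $u_f$, residuals in precision $u_r$, and a working precision $u$. Amestoy et al.\ \cite{five} added a precision $u_g$ for GMRES and a precision $u_p$ for products with the preconditioned matrix.

Carson and Khan \cite{ck} replaced the LU factors by a sparse approximate inverse (SPAI) $P$, computed by the algorithm of Grote and Huckle \cite{gh} so that each row of $I-PA$ has 2-norm at most $\varepsilon$. Their main conclusion, for $u_g=u_p=u$ and with dimensional factors suppressed, is that the construction terminates and the refinement converges when
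\begin{equation}\label{eq:window}
u_f\cond_2(A^T)\lesssim\varepsilon\lesssim u^{-1/2}\kappa_\infty(A)^{-1/2}.
\end{equation}
The left inequality hides a factor $n^3$. It is obtained by letting $P$ fill in until it is the full inverse, so it charges a crude approximation for the conditioning of an exact one. For a discretized elliptic operator it fails in any fixed precision once the mesh is fine enough.

In this work we improve both sides of \eqref{eq:window}. Suppose that $A$ has at most $q$ nonzeros per row and column. Let $\sigma_i$ and $v_i$ be the singular values and right singular vectors of $A$ after its rows are scaled to unit length, and put
\begin{equation}\label{eq:omega}
\omega_k(\lambda)^2=\sum_{i=1}^n\frac{\lambda^2}{\sigma_i^2+\lambda^2}\,(e_k^Tv_i)^2,
\qquad \omega(\lambda)=\max_k\omega_k(\lambda).
\end{equation}
Our main result, Theorem~\ref{thm:main}, concerns the smallest tolerance $\varepsilon_k^*$ that can be guaranteed for row $k$ when $A$ is known to precision $u_f$. For $qu_f\ll\eta\le1$, and barring overflow and underflow, it gives
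\begin{equation}\label{eq:intro}
\omega_k(u_f/2)\le\varepsilon_k^*\le(1+2\eta)\,\omega_k\big(832\,(q/\eta)^{3/2}u_f\big).
\end{equation}
The upper bound is attained by an algorithm that runs in precision $u_f$. Since $\omega_k(\lambda)\le\lambda\cond_2(A)$, this reduces the factor $n^3$ to $O(q^{3/2})$. More importantly, it removes the condition number: a small singular value matters only to the extent that its singular vector is concentrated on coordinate $k$. For a broad class of diagonally dominant matrices, the precision and the fill-in needed for a fixed tolerance are then bounded independently of $n$ and of the conditioning.

The algorithm behind \eqref{eq:intro} is not that of Grote and Huckle. For theirs, with a damping term added, we prove a bound of the same form that retains a dimensional factor. On the right side of \eqref{eq:window}, we show that left preconditioning can fail for every $\varepsilon\ge n^{-1/2}$. Changing the norm minimized by GMRES removes the constraint on $\varepsilon$ and replaces $\kappa_\infty(A)$ by Skeel's condition number.

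Section~\ref{sec:background} gives background and discusses related work. Section~\ref{sec:analysis} analyzes the construction and then the refinement. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} lists open problems.

\section{Background and related work}\label{sec:background}

\subsection{Notation}
A norm without a subscript is the 2-norm. Absolute values and inequalities between matrices are entrywise. We write $\kappa_p(A)=\|A^{-1}\|_p\|A\|_p$ and
\[
\cond_p(A)=\||A^{-1}||A|\|_p,\qquad
\cond_p(A,x)=\||A^{-1}||A||x|\|_p/\|x\|_p .
\]
Arithmetic is binary with rounding to nearest, so that $|\fl(a)-a|\le u\min(|a|,|\fl(a)|)$ in precision $u$. As in \cite{ck}, we assume throughout that no overflow or underflow occurs. We put $\gamma_k=ku/(1-ku)$ for $ku<1$, with a superscript indicating the precision. The notation $O(\cdot)$ hides only absolute constants. The matrix $A$ is always nonsingular, with at most $q$ nonzeros in each row and each column.

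\subsection{Sparse approximate inverse preconditioners}
The rows $p_k^T$ of a left approximate inverse $P$ can be computed independently, with the goal
\begin{equation}\label{eq:goal}
\|e_k-A^Tp_k\|\le\varepsilon .
\end{equation}
Grote and Huckle \cite{gh} minimize this residual over a pattern $\J$ by QR factorization, and enlarge $\J$ greedily until \eqref{eq:goal} holds. Carson and Khan \cite[Section 3]{ck} show, to first order, that the test can be passed in precision $u_f$ if
\begin{equation}\label{eq:ck}
c\,n^3u_f\,\big\||e_k|+|A^T||\widehat p_k|\big\|\le\varepsilon ,
\end{equation}
where $c$ is a constant. Their argument allows the full pattern, for which $\widehat p_k\approx A^{-T}e_k$. The norm in \eqref{eq:ck} is then governed by $\cond_2(A)$. We therefore read the left side of \eqref{eq:window} with $\cond_2(A)$ in place of $\cond_2(A^T)$. Section~\ref{sec:limits} shows that this change is needed.

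Let $W$ be the diagonal matrix of the 2-norms of the rows of $A$. Expanding the square and using the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:W}
\|Wp\|\le\||A^T||p|\|\le\sqrt q\,\|Wp\|\qquad\text{for all }p .
\end{equation}
Like \cite{ck}, we scale $A$ in a preprocessing step. Let $D$ be diagonal, with powers of two as entries, such that the diagonal entries of $DW$ lie in $[1/(2\sqrt q),1/\sqrt q\,]$. By \eqref{eq:W},
\begin{equation}\label{eq:B}
B=A^TD\quad\text{satisfies}\quad\|B\|\le\||B|\|\le1 .
\end{equation}
We seek $m$ with $Bm\approx e_k$ and set $p_k=Dm$, which involves no rounding.

The singular value decomposition of $W^{-1}A$ shows that, for $\lambda>0$, the quantity in \eqref{eq:omega} is
\begin{equation}\label{eq:tik}
\omega_k(\lambda)=\min_p\big(\|e_k-A^Tp\|^2+\lambda^2\|Wp\|^2\big)^{1/2}.
\end{equation}
Taking $p=A^{-T}e_k$ and using \eqref{eq:W}, we obtain
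\begin{equation}\label{eq:omcond}
\omega_k(\lambda)/\lambda\le\|WA^{-T}e_k\|\le\big\|e_k^T|A^{-1}||A|\big\|\le\min\{\cond_2(A),\cond_\infty(A)\}.
\end{equation}

We will need the following standard facts on QR factorization.

\begin{theorem}[{\cite[Chapters 8, 19, and 20]{higham}}]\label{thm:qr}
Let $F\in\mathbb R^{N\times\ell}$ and $f\in\mathbb R^N$, where $N\ge\ell$ and $N\ell u$ is below a small absolute constant. Householder or Givens triangularization in precision $u$ computes an upper trapezoidal $\widehat R$ and a vector $\widehat g$ with
\[
Q^T[F+\Delta F,\ f+\Delta f]=[\widehat R,\ \widehat g].
\]
Here $Q$ is orthogonal and each column of $[F,f]$ is perturbed by $O(N\ell u)$ times its norm. In the Householder case, the first $\ell$ columns of $Q$ are computed with error $O(N\ell^{3/2}u)$ in the Frobenius norm, whatever the rank of $F$. If $\widehat R$ has full rank, back substitution gives the exact solution of a least squares problem with perturbations of the same size and with residual norm $\|\widehat g(\ell+1\colon N)\|$.
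\end{theorem}

\subsection{Mixed precision iterative refinement}
The scheme of \cite{ck} starts from $x_0=Pb$. Step $i$ computes $r_i=b-Ax_i$ in precision $u_r\le u$, solves $PAd_i=Pr_i$ by GMRES, and sets $x_{i+1}=x_i+d_i$ in precision $u$. The data and the vectors $r_i$, $d_i$, and $x_i$ are stored in precision $u$. If GMRES takes $\ell$ iterations, the convergence condition in \cite[Section 3.1]{ck} is
\begin{equation}\label{eq:ckir}
n^3\ell^{1/2}\big(u_g+u_p\kappa_\infty(A)\big)\kappa_\infty(PA)\ll1 .
\end{equation}
The right side of \eqref{eq:window} comes from substituting $(1+2n\varepsilon)^2$ for $\kappa_\infty(PA)$, which the authors present as an estimate and not as a bound.

\subsection{Related work}
The conditions of \cite{ck} are the ones reported in the recent survey \cite{survey}, and we know of no later improvement to \eqref{eq:ck}. Khan and Carson \cite{kc} extended the refinement analysis to preconditioners stored in several precisions. Approximate inverses have been built by sparse iterations since the work of Chow and Saad \cite{cs}; see also \cite{va}, and \cite{jz} for dropping criteria.

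Our construction combines several known ideas. The recurrence is the alternating method of Arrow and Hurwicz \cite{ahu}. For bilinear problems in exact arithmetic, its conserved quadratic form and the $O(1/T)$ convergence of its averages appear in Bailey, Gidel, and Piliouras \cite{bgp}. Admitting an index once an accumulated correlation passes a threshold resembles the linearized Bregman iteration \cite{yogd}. Fill-in bounds of the form $(\|h\|_1/\varepsilon)^2$, for a comparison vector $h$, are known for greedy methods in exact arithmetic \cite{bcdd}. Our lower bound uses the perturbation of Oettli and Prager \cite{op}, and the link between uncertain data and Tikhonov regularization is known from robust least squares \cite{el}. What we add is a rounding error analysis of the adaptive recurrence that is linear in $u_f$ and free of the dimension. This is what makes the two sides of \eqref{eq:intro} match.

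The refinement analysis is closer to existing work. Householder GMRES is due to Walker \cite{walker} and was proved backward stable in \cite{dgrs}. Jir\'anek, Rozlo\v zn\'ik, and Gutknecht \cite{jrg} showed that the stability of a minimum residual method is governed by the conditioning of its search basis. For general preconditioners, see \cite{bhmv,cd,egn}. We apply these ideas to a preconditioner that may be singular.

\section{Analysis of SPAI-based iterative refinement}\label{sec:analysis}

\subsection{Constructing the approximate inverse in low precision}
There are two obstacles to improving \eqref{eq:ck}. A least squares solution can be huge even when a small vector has almost the same residual, and the error bounds for QR factorization grow with the size of the pattern. Algorithm~\ref{alg:spai} avoids both. It uses no factorization and no inner product with more than $q$ nonzero terms. We write $\Pi_\J$ for the projector onto the coordinates in $\J$, and call one pass through the loop a sweep.

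\begin{algorithm}[h]
\caption{One row of a sparse approximate inverse}\label{alg:spai}
\begin{algorithmic}[1]
\Require $B$ from \eqref{eq:B}, index $k$, number of sweeps $T\ge1$, threshold $\theta\ge0$
\Ensure $m$ with $Bm\approx e_k$, supported on $\J$
\State $w_0=z_0=\alpha=0\in\mathbb R^n$, \ $\J=\emptyset$
\For{$t=0,\dots,T-1$}
\State $c_t=B^Tw_t$
\State $\alpha(j)=\alpha(j)+|c_t(j)|$ for $j\notin\J$
\State $\J=\J\cup\{j:\alpha(j)>\theta\}$
\State $z_{t+1}=z_t+\Pi_\J c_t$
\State $w_{t+1}=w_t+(e_k-Bz_{t+1})$
\EndFor
\State $m=(z_1+\dots+z_{T-1}+z_T/2)/T$, using compensated summation
\end{algorithmic}
\end{algorithm}

Each $w_t$ has at most $q|\J|+1$ nonzeros, so a sweep costs $O(q^2(|\J|+1))$ flops. The entries of $B$ are rounded to precision $u_f$ on input, and every operation is performed in that precision.

The last line uses a form of Kahan's summation. Knuth's TwoSum \cite[Section 4.2.2]{knuth} takes six additions and subtractions, and returns $s=\fl(a+b)$ together with the exact error $g=a+b-s$. To add $y_1,\dots,y_T$, we start from $s_0=g_0=0$, set $(s_t,g_t)=\mathrm{TwoSum}(s_{t-1},\fl(y_t+g_{t-1}))$, and return $s_T$.

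\begin{lemma}\label{lem:sum}
If $Tu_f\le1$ and $u_f\le1/8$, then $|s_T-\sum_ty_t|\le4u_f\sum_t|y_t|$.
\end{lemma}

\begin{proof}
Let $Y=\sum_t|y_t|$ and $\mu=\max_t|s_t|$, so that $|g_t|\le u_f\mu$. The number $s_t+g_t$ differs from $s_{t-1}+g_{t-1}+y_t$ by at most $u_f|y_t|+u_f^2\mu$. Hence, for every $t$,
\[
\Big|s_t-\sum_{i\le t}y_i\Big|\le u_fY+(Tu_f^2+u_f)\mu\le u_fY+2u_f\mu .
\]
This gives $\mu\le(1+u_f)Y/(1-2u_f)\le3Y/2$, and the claim follows.
\end{proof}

We now compare the computed vector with an arbitrary vector $h$, which the algorithm does not know.

\begin{theorem}\label{thm:oracle}
Let $\delta=\gamma^f_{q+3}$ and suppose that $25\delta T\le1$. Let $\mhat$ and $\J$ be computed by Algorithm~\ref{alg:spai} in precision $u_f$. For any $h\in\mathbb R^n$, put
\[
K=T\|e_k-Bh\|+2\|h\|+\sqrt{3\theta\|h\|_1}.
\]
Then
\begin{equation}\label{eq:oracle}
\|e_k-B\mhat\|\le(1+25\delta T)\frac KT,\qquad
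\|\mhat\|\le3K,\qquad
\theta\sqrt{|\J|}\le3TK .
\end{equation}
The first bound also holds for the residual evaluated in precision $u_f$, and for $e_k-B'\mhat$ whenever $|B'-B|\le u_f|B|$.
\end{theorem}

\begin{proof}
Throughout, $w_t$, $z_t$, and $c_t$ are the computed vectors. Let $\J_t$ be the pattern after its update in sweep $t$, and let $\Pi_t=\Pi_{\J_t}$. Put
\[
r=e_k-Bh,\qquad\rho=\|r\|,\qquad H=\|h\|,\qquad y_t=z_t-h .
\]
Then $\|e_k\|\le\rho+H$ and $\rho+2H\le K$. Since $\delta\ge4u_f$, we have $Tu_f\le1/100$ and $(1+u_f)^T\le1.02$.

\emph{Step 1: local errors.}
The standard bound for inner products of length $q$, with one further rounding for the entries of $B$, together with $\||B|\|\le1$, gives $\|c_t-B^Tw_t\|\le\delta\|w_t\|$ and
\begin{align}
z_{t+1}&=z_t+\Pi_tB^Tw_t+\zeta_t, &\|\zeta_t\|&\le\delta(\|w_t\|+\|z_t\|),\label{eq:z}\\
w_{t+1}&=w_t+e_k-Bz_{t+1}+\xi_t, &\|\xi_t\|&\le\delta(\|w_t\|+\|e_k\|+\|z_{t+1}\|).\label{eq:w}
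\end{align}
To measure the updates that are withheld, define
\[
\beta_t=2\sum_{j\notin\J_t}|h(j)||c_t(j)|,\qquad S_t=\sum_{i<t}\beta_i .
\]
For fixed $j$, the sweeps with $j\notin\J_t$ form an initial segment, at the end of which the computed $\alpha(j)$ is at most $\theta$. The exact sum of the $|c_t(j)|$ over this segment is thus at most $(1+u_f)^T\theta$. It follows that
\begin{equation}\label{eq:S}
S_T\le3\theta\|h\|_1 .
\end{equation}

\emph{Step 2: one sweep.}
Define two quadratic forms by
\[
\|(w,y)\|_\pm^2=\|w\|^2+\|y\|^2\pm w^TBy .
\]
Both are at least $\|w\|^2+\|y\|^2-\|w\|\|y\|$. They therefore define norms, and
\begin{equation}\label{eq:equiv}
\|w\|+\|y\|\le2\|(w,y)\|_\pm,\qquad
\max(\|w\|,\|y\|)\le\tfrac{2}{\sqrt3}\|(w,y)\|_\pm .
\end{equation}
Each reduces to the 2-norm when one of its two arguments is zero. Let $N_t=\|(w_t,y_t)\|_+$ and $N_t'=\|(w_t,y_{t+1})\|_-$.

Put $g=B^Tw_t$ and $\tilde y=y_t+\Pi_tg$. If $j\in\J_t$, then $\tilde y(j)=y_t(j)+g(j)$, and so
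\[
\tilde y(j)^2-\tilde y(j)g(j)=y_t(j)^2+y_t(j)g(j).
\]
If $j\notin\J_t$, then $z_t(j)=0$ and $\tilde y(j)=y_t(j)=-h(j)$, so the left side minus the right side equals $2h(j)g(j)$. Summing over $j$ gives
\[
\|(w_t,\tilde y)\|_-^2=N_t^2+2h^T(I-\Pi_t)g\le N_t^2+\beta_t+2\delta H\|w_t\|\le N_t^2+\beta_t+4\delta HN_t .
\]
Hence $\|(w_t,\tilde y)\|_-\le(N_t^2+\beta_t)^{1/2}+2\delta H$. By \eqref{eq:z} and \eqref{eq:equiv}, $y_{t+1}=\tilde y+\zeta_t$ with $\|\zeta_t\|\le\delta(2N_t+H)$. Therefore
\begin{equation}\label{eq:half1}
N_t'\le(N_t^2+\beta_t)^{1/2}+\delta(2N_t+3H).
\end{equation}
Next, direct expansion shows that $\|(w-By,y)\|_+=\|(w,y)\|_-$. By \eqref{eq:w} we have $w_{t+1}=w_t-By_{t+1}+r+\xi_t$, and so
\begin{equation}\label{eq:half2}
N_{t+1}\le N_t'+\rho+\|\xi_t\|,\qquad\|\xi_t\|\le\delta(2N_t'+\rho+2H).
\end{equation}

\emph{Step 3: all sweeps.}
For $0\le t\le T$, let $M_t=(H^2+S_t)^{1/2}+t(\rho+11\delta K)$. By \eqref{eq:S},
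\begin{equation}\label{eq:M}
M_t\le K-H+11\delta TK\le2K .
\end{equation}
We claim that $N_t\le M_t$. For $t=0$ both sides equal $H$. Suppose the claim holds for some $t<T$. Then $2N_t+3H\le6K$. We apply \eqref{eq:half1} and the inequality $((a+b)^2+\beta)^{1/2}\le(a^2+\beta)^{1/2}+b$, valid for $a,b,\beta\ge0$, to get
\[
N_t'\le(H^2+S_{t+1})^{1/2}+t(\rho+11\delta K)+6\delta K=M_{t+1}-\rho-5\delta K .
\]
In particular $N_t'\le2K$. Now \eqref{eq:half2} gives $\|\xi_t\|\le5\delta K$ and $N_{t+1}\le M_{t+1}$, which proves the claim. With \eqref{eq:equiv} and $H\le K/2$, we conclude that throughout the run
\begin{equation}\label{eq:sizes}
\|w_t\|\le2.31K,\qquad\|z_t\|\le2.81K,\qquad\|\xi_t\|\le5\delta K .
\end{equation}

\emph{Step 4: the residual.}
Let $\bar m$ be the exact value of $(z_1+\dots+z_{T-1}+z_T/2)/T$. Summing \eqref{eq:w} over $t$ gives
\[
T(e_k-B\bar m)=\big(w_T+\tfrac12By_T\big)+\tfrac12Bh-\sum_{t<T}\xi_t .
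\]
Moreover, $\|w+\frac12By\|^2=\|w\|^2+w^TBy+\frac14\|By\|^2\le\|(w,y)\|_+^2$. By \eqref{eq:M} and \eqref{eq:sizes},
\[
T\|e_k-B\bar m\|\le M_T+H/2+5\delta TK\le(1+16\delta T)K .
\]
The integer $T$ is exactly representable. Lemma~\ref{lem:sum} and the rounding of the division give $|\mhat-\bar m|\le6u_fT^{-1}\sum_t|z_t|$. Hence $\|\mhat-\bar m\|\le17u_fK\le5\delta K$ and $\|\mhat\|\le(2.81+0.17)K\le3K$. It follows that
\[
\|e_k-B\mhat\|\le(1+21\delta T)K/T .
\]
Evaluating this residual in precision $u_f$, or replacing $B$ by $B'$, changes it by at most $\delta(\|e_k\|+\|\mhat\|)\le4\delta K$. This proves the three residual bounds.

\emph{Step 5: the pattern.}
Every $j\in\J$ satisfies $\theta<1.02\sum_t|c_t(j)|$. Taking the 2-norm over $j\in\J$ and using \eqref{eq:sizes} gives
\[
\theta\sqrt{|\J|}\le1.02\sum_{t<T}\|c_t\|\le1.02\,(1+\delta)\,2.31\,TK\le3TK .
\]
\end{proof}

The comparison vector enters \eqref{eq:oracle} through $\|h\|/T$, while rounding errors enter only through the factor $1+25\delta T$. We can therefore take $T$ of order $1/\delta$ at little cost in accuracy. We show next that the resulting bound is essentially the best possible.

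\subsection{The attainable tolerance}
A method that receives its input rounded to precision $u_f$ cannot distinguish between matrices with the same rounding. For $A$ with entries in that precision, the best tolerance such a method can guarantee for row $k$ is therefore
\[
\varepsilon_k^*=\inf_{p\in\mathbb R^n}\ \sup\big\{\|e_k-A'^Tp\|:\ A'\text{ nonsingular},\ \fl_{u_f}(A')=A\big\}.
\]
This definition places no limit on the internal precision, the cost, or the fill-in.

\begin{theorem}\label{thm:main}
Let $\delta=\gamma_{q+3}^f$ and $25\delta\le\eta\le1$, and put $\lambda=200\sqrt q\,\delta\,\eta^{-3/2}$.
\begin{enumerate}
\item[(a)] Run Algorithm~\ref{alg:spai} in precision $u_f$ with $\theta=0$ and $T=\lfloor\eta/(25\delta)\rfloor$. Then the true and the computed residual of $p_k=D\mhat$ both have norm at most $(1+2\eta)\,\omega_k(\lambda)$.
\item[(b)] If the entries of $A$ are representable in precision $u_f$, then
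\[
\omega_k(u_f/2)\le\varepsilon_k^*\le(1+2\eta)\,\omega_k(\lambda).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $p$ attain the minimum in \eqref{eq:tik} and put $h=D^{-1}p$. Then $Bh=A^Tp$ and $\|h\|\le2\sqrt q\|Wp\|$. Since $T\ge\eta/(50\delta)$, the Cauchy--Schwarz inequality gives
\[
K/T\le\|e_k-A^Tp\|+\sqrt\eta\,\lambda\|Wp\|\le\sqrt{1+\eta}\;\omega_k(\lambda).
\]
Now apply Theorem~\ref{thm:oracle}, noting that $25\delta T\le\eta$ and $(1+\eta)^{3/2}\le1+2\eta$.

(b) Every $A'$ that rounds to $A$ satisfies $|A'-A|\le u_f|A|$. The upper bound thus follows from the proof of (a) and the last statement of Theorem~\ref{thm:oracle}.

For the lower bound, fix $p$ and let $r=e_k-A^Tp$. Choose diagonal matrices $\Sigma_1,\Sigma_2$ with entries $\pm1$ such that $\Sigma_1r=|r|$ and $\Sigma_2p=|p|$. Define $A_s$ by $A_s^T=A^T-s\,\Sigma_1|A^T|\Sigma_2$. The floating point neighbors of a nonzero number $a$ are at distance at least $u_f|a|$ from it, so $A_s$ rounds to $A$ for $0<s<u_f/2$. Also, $\det A_s$ is a nonzero polynomial in $s$, so $A_s$ is nonsingular for all but finitely many $s$. By \eqref{eq:W} and \eqref{eq:tik},
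\[
\|e_k-A_s^Tp\|^2=\big\||r|+s|A^T||p|\big\|^2\ge\|r\|^2+s^2\|Wp\|^2\ge\omega_k(s)^2 .
\]
Letting $s$ increase to $u_f/2$ completes the proof.
\end{proof}

Since $\delta\le1.04(q+3)u_f\le4.16\,qu_f$, part (b) implies \eqref{eq:intro}. Apart from the factor $1+2\eta$ in the tolerance, the two bounds differ by fewer than $\frac32\log_2(q/\eta)+11$ bits of precision.

To compare with \eqref{eq:ck}, take $\eta=1$ and use \eqref{eq:omcond}. A tolerance $\varepsilon<1$ is then reached whenever
\[
600\sqrt q\,\gamma^f_{q+3}\,\big\||A^T||A^{-T}e_k|\big\|\le\varepsilon .
\]
This is \eqref{eq:ck} with $O(q^{3/2})$ in place of $n^3$. It is only a weak consequence of the theorem. Indeed, $\sum_k\omega_k(\lambda)^2=\sum_i\lambda^2/(\sigma_i^2+\lambda^2)$. The mean square attainable tolerance thus reflects the \emph{fraction} of the singular values that are lost in precision $u_f$, however small the smallest one is.

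Theorem~\ref{thm:main}, like \eqref{eq:ck}, does not restrict the fill-in. A positive threshold $\theta$ does.

\begin{corollary}\label{cor:sparse}
Let $0<\varepsilon<1$. Suppose that some $h$ satisfies $\|e_k-Bh\|\le\varepsilon/2$, $\|h\|_1\le L_1$, and $\|h\|\le L_2$, and that $1350\,\gamma^f_{q+3}L_2\le\varepsilon$. Run Algorithm~\ref{alg:spai} in precision $u_f$ with
\[
T=\lceil16L_2/\varepsilon\rceil,\qquad\theta=(\varepsilon T)^2/(192L_1).
\]
Then $p_k=D\mhat$ satisfies \eqref{eq:goal} and has at most $(432L_1/\varepsilon)^2$ nonzeros.
\end{corollary}

\begin{proof}
We have $L_2\ge\|Bh\|\ge1/2$, so $T\le18L_2/\varepsilon$ and $25\delta T\le1/3$. Moreover, $K/T\le\varepsilon/2+\varepsilon/8+\varepsilon/8=3\varepsilon/4$. Substitute these bounds into \eqref{eq:oracle}.
\end{proof}

The condition number can also be removed while keeping the QR factorizations of Grote and Huckle, provided that their least squares problems are damped. In this case a dimensional factor remains.

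\begin{proposition}\label{prop:damped}
There is an absolute constant $c$ with the following property. Let $\J$ be a pattern of size $s\ge1$. Let $\mathcal I$ consist of $k$ and the indices of the nonzero rows of $B(:,\J)$. Put $\nu=c(|\mathcal I|+s)s^{3/2}u_f$, and suppose that $0<\eta\le1$ and $9\nu/\eta\le\mu\le1$. If
\[
\Phi(m)=\left\|\begin{bmatrix}e_k(\mathcal I)\\0\end{bmatrix}-\begin{bmatrix}B(\mathcal I,\J)\\\mu I\end{bmatrix}m\right\|
\]
is minimized by Householder QR in precision $u_f$, then $\Phi(\mhat)\le(1+\eta)\min_m\Phi(m)$.
\end{proposition}

\begin{proof}
For a suitable $c$, the perturbations in Theorem~\ref{thm:qr}, including the rounding of the data, have norm at most $\nu$. They preserve full rank because $\nu<\mu$. Hence $\mhat$ minimizes a function $\tilde\Phi$ with $|\tilde\Phi(m)-\Phi(m)|\le\nu(1+\|m\|)$ for all $m$. Since $1\le\Phi(m)+\|m\|$ and $\|m\|\le\Phi(m)/\mu$, this difference is at most $3\nu\Phi(m)/\mu\le\eta\Phi(m)/3$. The result follows from $(1+\eta/3)/(1-\eta/3)\le1+\eta$.
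\end{proof}

For the full pattern, $\min\Phi\le\omega_k(2\sqrt q\mu)$. With the smallest admissible $\mu$, the residual is then at most $(1+\eta)\,\omega_k(O(n^3u_f/\eta))$.

\subsection{GMRES-based iterative refinement with SPAI}
We now turn to the right side of \eqref{eq:window}. In left-preconditioned GMRES, $P$ both generates the search space and defines the norm in which the residual is minimized. Algorithm~\ref{alg:gmres} separates these two roles by means of a weight matrix $G$.

\begin{algorithm}[h]
\caption{Solution of the correction equation $Ad=r$}\label{alg:gmres}
\begin{algorithmic}[1]
\Require $A$, $r$, preconditioner $P$, weight $G\in\{P,D\}$, tolerance $\tau\ge0$
\State $f_0=Gr$
\For{$\ell=1,\dots,n$}
\State Update the Householder QR factorization of $[Pr,PAv_1,\dots,PAv_{\ell-1}]$.
\State Let $v_\ell$ be column $\ell$ of its orthogonal factor, and set $f_\ell=G(Av_\ell)$.
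\State Triangularize $\min_y\|f_0-[f_1,\dots,f_\ell]y\|$, obtaining the right-hand side $g$.
\State Exit the loop if $\|g(\ell+1\colon n)\|\le\tau\|f_0\|$.
\EndFor
\State Find $y$ by back substitution and return $d=[v_1,\dots,v_\ell]y$.
\end{algorithmic}
\end{algorithm}

Products with $A$, $P$, and $G$ are computed in precision $u_p$, and everything else in precision $u_g$. The reflector for a zero subcolumn is taken to be the identity, so the basis can always be extended. The exit test holds trivially at $\ell=n$.

For $G=P$ this is left-preconditioned Householder GMRES, in which line 5 reuses the Arnoldi reflectors and then applies Givens rotations. For $G=D$ a second QR factorization is needed. In exact arithmetic with $P$ nonsingular, the method is then GMRES for $DAd=Dr$ with right preconditioner $PD^{-1}$.

\begin{theorem}\label{thm:ir}
There is an absolute constant $c$ with the following property. Let $C=GA$ be nonsingular, let $G$ have at most $s$ nonzeros per row, and put $\Gamma=\||G||A|\|$. Consider a refinement step in which Algorithm~\ref{alg:gmres} takes $\ell$ iterations, and let
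\[
\psi=\|C^{-1}\|\Big[(\tau+n\ell^{3/2}u_g)\|C\|+\big(\ell^{1/2}(q+s)u_p+u+qu_r\big)\Gamma\Big].
\]
If $c\psi\le1/2$, then
\[
\|x-\xhat_{i+1}\|\le c\psi\|x-\xhat_i\|+c\big(u+qu_r\cond_2(A,x)\big)\|x\| .
\]
\end{theorem}

\begin{proof}
Put $\chi=\psi/\|C^{-1}\|$. By taking $c$ large we may assume that $\psi$ is below any given absolute constant. Since $\|C^{-1}\|\Gamma\ge\|C^{-1}\|\|C\|\ge1$, the same is then true of the coefficients of $\|C\|$ and $\Gamma$ in the bracket. Let $\widehat r$ be the stored residual and let $d=A^{-1}\widehat r$.

By Theorem~\ref{thm:qr}, the computed basis $\widehat V$ is within $O(n\ell^{3/2}u_g)$ of a matrix $V$ with orthonormal columns. This holds whatever vectors were orthogonalized. Before it is rounded to precision $u_g$, the computed $f_j$ has error at most $O((q+s)u_p)|G||A||\widehat v_j|$. The same bound holds for $f_0$ with $d$ in place of $\widehat v_j$, because $|\widehat r|\le|A||d|$. Thus
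\[
\|[\widehat f_1,\dots,\widehat f_\ell]-CV\|=O(\chi),\qquad\|\widehat f_0-Cd\|=O(\chi)\|d\| .
\]
By Theorem~\ref{thm:qr}, solving the least squares problem adds perturbations of the same order. The triangular factor is nonsingular because $\sigma_{\min}(CV)\ge\chi/\psi$. The exit test bounds the residual of the perturbed problem by $O(\tau)\|C\|\|d\|$. Hence
\[
\|C(d-V\widehat y)\|=O(\chi)(\|d\|+\|\widehat y\|).
\]
Since $\|\widehat y\|\le\|d\|+\|d-V\widehat y\|$ and $\psi$ is small, it follows that $\|d-V\widehat y\|=O(\psi)\|d\|$. Forming and storing $\widehat V\widehat y$ adds an error $O(n\ell^{3/2}u_g+u)\|\widehat y\|$. Therefore
\begin{equation}\label{eq:corr}
\|\widehat d-d\|=O(\psi)\|d\| .
\end{equation}

Let $e=x-\xhat_i$. The residual is computed with error at most $\gamma^r_{q+1}(|b|+|A||\xhat_i|)$ and is then rounded to precision $u$. We can thus write $\widehat r=Ae+\Delta_1+\Delta_2$, where
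\[
|\Delta_1|\le O(u+qu_r)|A||e|,\qquad|\Delta_2|\le O(qu_r)|A||x| .
\]
Using $A^{-1}=C^{-1}G$ for the first of these terms gives
\[
\|d-e\|\le O(\psi)\|e\|+O(qu_r)\cond_2(A,x)\|x\| .
\]
By \eqref{eq:corr}, the same bound holds for $\|\widehat d-e\|$. Finally, rounding $\xhat_i+\widehat d$ adds at most $u(\|x\|+\|\widehat d-e\|)$.
\end{proof}

If $c\psi\le1/2$ at every step and $qu_r\cond_2(A,x)\le u$, the relative forward error converges to $O(u)$, and so does the normwise backward error. It remains to bound $\psi$ a priori.

\begin{corollary}\label{cor:ir}
\begin{enumerate}
\item[(a)] Let $G=P$, and let every row of $P$ satisfy \eqref{eq:goal} with $\varepsilon<n^{-1/2}$. Then $PA$ is nonsingular and
\[
\psi\le\frac{2}{1-\sqrt n\,\varepsilon}\Big[\tau+n\ell^{3/2}u_g+\big(\ell^{1/2}(q+s)u_p+u+qu_r\big)\cond_2(A)\Big].
\]
\item[(b)] Let $G=D$ and $u_g=u_p=u$. Then for every $P$, singular or not,
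\[
\psi\le2\sqrt{qn}\,\big(\tau+5n\ell^{3/2}u\big)\cond_\infty(A).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) As in \cite{gh}, $\|I-C\|_F\le\sqrt n\,\varepsilon<1$. Hence $\|C^{-1}\|\le(1-\sqrt n\,\varepsilon)^{-1}$ and $\|C\|\le\||C|\|\le2$. From $|P||A|\le|C||A^{-1}||A|$ we get $\Gamma\le2\cond_2(A)$.

(b) Here $s=1$, and $\|C\|\le\Gamma\le1$ by \eqref{eq:B}. The bracket in the definition of $\psi$ is thus at most $\tau+5n\ell^{3/2}u$. By \eqref{eq:omcond},
\[
\|C^{-1}\|\le2\sqrt q\,\|A^{-1}W\|_F\le2\sqrt{qn}\,\cond_\infty(A).
\]
\end{proof}

The bound in (b) is at most $(2n\tau+10n^3\ell^{1/2}u)\cond_\infty(A)$. Compared with \eqref{eq:ckir}, the factor $\kappa_\infty(PA)$ has disappeared, and $\kappa_\infty(A)$ has been replaced by $\cond_\infty(A)$, which is no larger and is invariant under row scaling. For this variant, suppressing dimensional factors in the second condition only, \eqref{eq:window} becomes the pair of uncoupled conditions
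\[
\varepsilon\ge(1+2\eta)\,\omega\big(832\,(q/\eta)^{3/2}u_f\big),\qquad(u+\tau)\cond_\infty(A)\ll1 .
\]
As in \cite{ck}, the only bound provided on the number of GMRES iterations is $\ell\le n$.

\section{Examples}\label{sec:examples}
The examples in this section are analytical. We have not carried out numerical experiments.

\subsection{Diagonally dominant matrices}
We first show that the gain over \eqref{eq:window} is unbounded on a familiar class of problems.

\begin{proposition}\label{prop:dd}
Let $A$ be weakly diagonally dominant by rows and by columns, with $0<a_{ii}\le1$. Put $\bar a_{ij}=(|a_{ij}|+|a_{ji}|)/2$, and suppose that for some $a>0$ the pairs $i\ne j$ with $\bar a_{ij}\ge a$ form a connected graph on $\{1,\dots,n\}$. There is an absolute constant $c>0$ such that, if
\[
0<\varepsilon<1,\qquad n\ge8/\varepsilon^2,\qquad q^{3/2}u_f\le c\,a\,\varepsilon^4,
\]
then Algorithm~\ref{alg:spai} in precision $u_f$ achieves \eqref{eq:goal} for every $k$ with $O(qa^{-2}\varepsilon^{-10})$ nonzeros. The parameters $T$ and $\theta$ depend only on $q$, $a$, and $\varepsilon$.
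\end{proposition}

\begin{proof}
Let $\mu=a\varepsilon^4/64$ and $p=(A^T+\mu I)^{-1}e_k$. Then $e_k-A^Tp=\mu p$, and diagonal dominance gives $\|p\|_1\le1/\mu$. Let $E=p^TAp$. Since $a_{ii}\ge\sum_{j\ne i}\bar a_{ij}$,
\[
E\ge\sum_{i<j}\bar a_{ij}\big(|p(i)|-|p(j)|\big)^2,\qquad E+\mu\|p\|^2=p(k)>0 .
\]
Take a simple path in the graph from $k$ to an index $j$ that minimizes $|p(j)|$. Telescoping $p(k)^2-p(j)^2$ along the path and applying the Cauchy--Schwarz inequality gives
\[
p(k)^2\le\frac{\|p\|^2}{n}+2\|p\|\sqrt{E/a}\le p(k)\Big(\frac1{n\mu}+\frac1{\sqrt{a\mu}}\Big).
\]
Hence $\|\mu p\|^2\le\mu\,p(k)\le1/n+\sqrt{\mu/a}\le\varepsilon^2/4$. The rows of $A$ have norm at most $2$, so $\|D^{-1}\|\le4\sqrt q$. Corollary~\ref{cor:sparse} now applies to $h=D^{-1}p$ with $L_1=4\sqrt q/\mu$ and $L_2=2\sqrt q\,\varepsilon/\mu$.
\end{proof}

For instance, the five-point Dirichlet Laplacian on a square grid, scaled to have unit diagonal, has $q=5$ and $a=1/4$. Its condition number $\cond_2(A)$ grows like $n$, so \eqref{eq:window} forces $u_f\to0$ under mesh refinement. By Proposition~\ref{prop:dd}, for a fixed $\varepsilon$ a single precision suffices on all sufficiently fine meshes, and the number of flops needed to build $P$ is linear in $n$.

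\subsection{Sharpness of the fill-in bound}
The bound in Corollary~\ref{cor:sparse} cannot be replaced, for all $\varepsilon$, by one of the form $C(\varepsilon)L_1^\beta$ with a fixed $\beta<2$. This is so for any algorithm, even in exact arithmetic.

Fix $1<\sigma\le\sqrt2$. Index rows and columns by the nodes of a complete binary tree of depth $d$ with root $1$. Let $Be_j=e_j/3$ if $j$ is a leaf, and
\[
Be_j=\tfrac13\Big(e_j-\tfrac{\sigma}{\sqrt2}(e_{j'}+e_{j''})\Big)
\]
if $j$ has children $j'$ and $j''$. Then $q=3$, and $D=I$ is an admissible scaling of $A=B^T$. The solution of $Bh=e_1$ equals $3(\sigma/\sqrt2)^i$ at depth $i$, so $L_1=\|h\|_1\le11(\sqrt2\sigma)^d$.

A vector $m$ with at most $2^{d-1}$ nonzeros vanishes on some set $U$ of $2^{d-1}$ leaves. For a node $j$ at depth $i$, let $v(j)$ be $(\sigma/\sqrt2)^{d-i}$ times the number of elements of $U$ in the subtree rooted at $j$. Then $B^Tv$ is supported on $U$, so $v^TBm=0$. Each of the counts at depth $i$ is at most $2^{d-i}$, and they sum to $|U|$. Hence $\|v\|^2\le|U|\sum_{i=0}^d\sigma^{2(d-i)}$, while $v(1)^2=\sigma^{2d}|U|/2$. It follows that
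\[
\|e_1-Bm\|^2\ge v(1)^2/\|v\|^2\ge(1-\sigma^{-2})/2 .
\]
For fixed $\varepsilon^2<(1-\sigma^{-2})/2$ and every $d$, one therefore needs more than
\[
2^{d-1}\ge\tfrac12(L_1/11)^{2/(1+2\log_2\sigma)}
\]
nonzeros. The exponent tends to $2$ as $\sigma\to1$.

\subsection{Limits of the earlier conditions}\label{sec:limits}
Let $A=\left[\begin{smallmatrix}1&L\\-1&L\end{smallmatrix}\right]$, where $L$ is a power of two. Every $A'$ that rounds to $A$ has $\cond_2(A'^T)=2+O(u_f)$. On the other hand,
\[
\omega_1(\lambda)^2=\frac{\lambda^2}{\lambda^2+2/(1+L^2)}\to1\qquad\text{as }L\to\infty .
\]
By Theorem~\ref{thm:main}(b), no fixed tolerance $\varepsilon<1$ can be guaranteed for the true residual. Thus $\cond_2(A^T)$ does not control the construction of a left approximate inverse.

Finally, the range of $\varepsilon$ in Corollary~\ref{cor:ir}(a) cannot be enlarged. Let $n\ge2$, and let $A$ be orthogonal with last row $n^{-1/2}(1,\dots,1)$. If every row of $P$ has the pattern $\{1,\dots,n-1\}$, the Frobenius norm minimizer is $P=A^T(I-e_ne_n^T)$. Each row has residual norm $n^{-1/2}$, so $P$ satisfies \eqref{eq:goal} for all $\varepsilon\ge n^{-1/2}$. However, $Pe_n=0$. For $b=e_n$ we get $x_0=0$ and $Pr_0=0$, so left-preconditioned refinement never leaves $x_0$, in any precision. The variant with $G=D$ converges on this system under the conditions of Theorem~\ref{thm:ir}.

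\section{Conclusions and future work}\label{sec:conclusion}
Barring overflow and underflow, the tolerance to which an approximate inverse can be computed in precision $u_f$ is described by the regularized residual $\omega_k$. Our upper and lower bounds agree up to a factor $1+2\eta$ in the tolerance and a factor $O((q/\eta)^{3/2})$ in the unit roundoff. Neither factor involves the dimension or a condition number. For the refinement stage, the stopping criterion \eqref{eq:goal} justifies left preconditioning only when $\varepsilon<n^{-1/2}$. Minimizing the scaled unpreconditioned residual gives a convergence condition that does not involve $\varepsilon$ or $u_f$.

Several questions remain. Our constants are too large to give useful guarantees in half precision, and the practical performance of Algorithm~\ref{alg:spai} is untested. We do not know whether the dependence on $q$ can be removed, or whether the undamped algorithm of Grote and Huckle satisfies a bound in terms of $\omega_k$. It would also be useful to bound the number of GMRES iterations in terms of $\varepsilon$ for specific classes of matrices, and to extend the analysis to factorized approximate inverses.

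\end{document}
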